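# HOW LITTLE SPARSITY IS ENOUGH? SHARP LIMITS FOR REGRESSION WITH NOISY VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** When two linearly related series are measured with noise of unknown variance, the denoised least squares slope of Cai, Naik and Tsai (2000) is consistent provided that both series can be recovered. If all one knows is that a proportion $p_n$ of the wavelet coefficients vanish, recovery requires $p_n\to1$. We find how far this requirement can be lowered when the slope, signal variance and noise variances are bounded away from zero and infinity. For Haar wavelets and independent errors of unknown distribution, the threshold for uniformly consistent estimation of the slope is $p_n\sim(\pi\log\log n/\log n)^{1/2}$. For normal errors it is $p_n\sim(\Gamma/\log n)^{1/2}$, where $\Gamma$ is an explicit function of the signal-to-noise ratios. Both constants are exact.

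**Key words and phrases:** Errors in variables, Gauss quadrature, lower bound, noisy data, sparsity, wavelets.

## 1. Introduction

Measurement noise in a regressor makes the ordinary least squares slope inconsistent. Motivated by advertising data, Cai, Naik and Tsai (2000), henceforth CNT, proposed applying wavelet shrinkage to both observed series before regressing one on the other. Their denoised least squares (DLS) estimator is consistent if the denoised series $x^*,y^*$ and the true series $\xi,\eta$ satisfy
$$\|x^*-\xi\|^2=o_p(n),\qquad \|y^*-\eta\|^2=o_p(n).\tag{1.1}$$
For smooth signals, Cui, He and Zhu (2002) obtained limiting distributions, and You, Zhou and Zhu (2009) removed the need for undersmoothing. In all of this work the signal itself can be recovered.

The slope is only one number, however, and estimating it should require less. With a random regressor and normal errors, Reiersøl (1950) showed that a nonzero slope is identified unless the regressor is normal. Bickel and Ritov (1987) studied efficient estimation in that model. These results concern a fixed non-normal distribution. They do not say how much structure a deterministic signal of length $n$ must have.

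This paper answers the question for the structure that wavelet shrinkage exploits, namely vanishing coefficients. Condition (1.1) can be guaranteed only if almost all coefficients vanish. We show that, for bounded parameters, the slope can be estimated even if the proportion of zeros tends to zero, and we find the critical proportion with its exact constant. We do this for the Haar basis under the error assumptions of CNT, and for a general orthonormal basis under normal errors. We know of no earlier determination of either threshold.

The closest mathematical antecedent is the stability theory of Cramér's decomposition theorem. Sapogov showed that if a sum of two independent variables of unit variance is within $\zeta$ of normality, then each is within $O(\{\log(1/\zeta)\}^{-1/2})$. Maloshevskii (1968) proved that this order cannot be improved; see Bobkov, Chistyakov and Götze (2016) for an account. This suggests the order of our normal threshold, but not its constant. Kotekal and Gao (2024) give minimax rates for a normal noise variance when more than half of the means are null.

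We borrow several ideas. Bounding an atom by a Christoffel number goes back to Chebyshev, Markov and Stieltjes (see Szegő (1975)). Wu and Verdú (2010) used Gauss quadrature to imitate a normal signal in normal noise. Rescaled and reweighted Gauss–Hermite rules were studied by Karvonen and Särkkä (2019) and Karvonen, Oates and Girolami (2021). Our differencing argument comes from the proof of the Darmois–Skitovich theorem (Kagan, Linnik and Rao (1973)).

Section 2 defines the estimators and states the two thresholds. Section 3 illustrates the least favorable signals and the constants. Section 4 concludes, and the proofs are in the Appendix.

## 2. Sparsity Thresholds

### 2.1. Model structure and estimates

Let $n=2^J$ and suppose that we observe
$$x_i=\xi_i+\delta_i,\qquad y_i=\alpha+\beta\xi_i+\varepsilon_i,\qquad 1\le i\le n.\tag{2.1}$$
The vector $\xi$ is nonrandom and may change with $n$. As in CNT, $\{\delta_i\}$ and $\{\varepsilon_i\}$ are independent i.i.d. sequences with mean zero and variances $\sigma_\delta^2$ and $\sigma_\varepsilon^2$. The unknown parameter $\vartheta$ consists of $\alpha,\beta,\xi$ and the two error distributions.

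Put $N=n-1$. Let $W$ be an $N\times n$ matrix whose rows are orthonormal and orthogonal to the constant vector. Write $X=Wx$, $Y=Wy$ and $\mu=W\xi$, so that
$$S_\xi^2=\sum(\xi_i-\bar\xi)^2/n=\sum\mu_j^2/n.$$
The signal-to-noise ratios are $\mathrm{snr}_x=S_\xi/\sigma_\delta$ and $\mathrm{snr}_y=|\beta|S_\xi/\sigma_\varepsilon$. Fix $a,b>0$ and $B>\max(a,b,1/a,1/b)$.

**Assumption 1.** $|\beta|,S_\xi,\sigma_\delta,\sigma_\varepsilon\in[1/B,B]$, $\mathrm{snr}_x\ge a$ and $\mathrm{snr}_y\ge b$.

**Assumption 2.** At least $p_nN$ of the coefficients $\mu_j$ are zero.

The positions of the zeros are unknown. We call $\hat\beta$ *uniformly consistent* if $\sup_\vartheta P_\vartheta(|\hat\beta-\beta|>c)\to0$ for every $c>0$, the supremum being over all $\vartheta$ satisfying the assumptions in force. We call the slope *inestimable* if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_\vartheta P_\vartheta(|\hat\beta-\beta|\ge c)\ge1/2,\tag{2.2}$$
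where the infimum is over all estimators.

Now let $W$ be the Haar transform. Level $\ell$, $1\le\ell\le J$, consists of $n_\ell=n2^{-\ell}$ wavelets with disjoint supports of length $2^\ell$. Define
$$\hat F_\ell(u,v)=\frac1{n_\ell}\sum_{j\in\text{level }\ell}\cos(uX_j+vY_j),\qquad F_\ell=E_\vartheta\hat F_\ell,$$
$$\hat S_k^2=\frac1n\sum_jX_j^2I(|Y_j|>2^k),\qquad e_k^2=\frac1n\sum_j\mu_j^2I(|\mu_j|\le2^{k+1}B).$$
With $(u,v)$ ranging over the grid of mesh $1/n$ in $[-1,1]^2$, put
$$D_1(\vartheta)=\max_{\ell,u,v}\frac{\sqrt{n_\ell}}{\log n}|\hat F_\ell-F_\ell|+\sqrt n\,\Big|\frac1n\sum_jX_jY_j-\beta S_\xi^2\Big|+\max_{1\le k\le J}2^{k/2}\big(|\hat S_k-S_\xi|-e_k\big)_+.$$
Let $\hat\beta_1$ be the slope of a parameter that minimizes $D_1$, to within one, subject to Assumption 1. This estimator does not use $p_n$. Since $D_1$ is a continuous function of finitely many features of $\vartheta$, the minimizer can be chosen measurably from a countable set.

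### 2.2. Consistency and its limit

Let
$$p_{1,n}=\Big(\frac{\pi\log\log n}{\log n}\Big)^{1/2}.$$

**Theorem 1.** *Let $W$ be the Haar transform, and let Assumptions 1 and 2 hold.*

*(i) If $\liminf p_n/p_{1,n}>1$, then $\hat\beta_1$ is uniformly consistent.*

*(ii) If $\limsup p_n/p_{1,n}<1$, then the slope is inestimable.*

**Remark 1.** If $p_n\le1-c$ for some $c>0$, no denoiser satisfies (1.1) uniformly. To see this, take normal errors and give $\lfloor cN\rfloor$ coefficients a common magnitude of order one and independent random signs. Every denoiser then gets a positive proportion of the signs wrong. In contrast, Theorem 1 shows that any fixed positive proportion of zeros suffices for the slope.

**Remark 2.** The threshold does not depend on the signal-to-noise ratios. The error distributions used for part (ii) do not change with $n$, and each is that of a normal variable plus an arbitrarily small independent perturbation.

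**Remark 3.** The proof of (i) also applies when Assumption 2 is replaced by $\sum\min(\mu_j^2,1)=o(n)$, because Case 1 in Section A.3 is then impossible. Thus $\hat\beta_1$ also covers the signals whose ideal Haar risk, in the sense of Donoho and Johnstone (1994), is $o(n)$.

### 2.3. Normal errors and general bases

Knowing the form of the error distribution lowers the threshold.

**Assumption 3.** The errors are normal, with unknown variances.

Let $f_\vartheta$ be the average of the densities of the $N$ pairs $(X_j,Y_j)'$. Let $\hat\Sigma$ be their uncentered sample second moment matrix, and put $\Sigma=E_\vartheta\hat\Sigma$. With $k=\lceil\log n\rceil$ and Legendre polynomials $P_i$, define the kernel (see Tsybakov (2009, Section 1.2))
$$\mathcal K(u)=\sum_{i<k}(i+\tfrac12)P_i(0)P_i(u)I(|u|\le1).$$
Put $\hat f(z)=N^{-1}\sum_j\mathcal K(X_j-z_1)\mathcal K(Y_j-z_2)$ and
$$D_2(\vartheta)=\|\hat\Sigma-\Sigma\|^2+\int_{|z|\le\log^2n}\big(\hat f_+^{1/2}-f_\vartheta^{1/2}\big)^2dz.$$
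Let $\hat\beta_2$ be the slope of a measurably chosen parameter that minimizes $D_2$, to within $1/n$, subject to Assumptions 1 and 3. Finally, define
$$p_{2,n}=\Big(\frac{\Gamma}{\log n}\Big)^{1/2},\qquad \Gamma=\pi\theta_*\tanh\theta_*,\qquad \theta_*=\operatorname{arccosh}\Big(1+\frac1{a^2+b^2}\Big).$$

**Theorem 2.** *Let $W$ be any matrix as in Section 2.1, and let Assumptions 1, 2 and 3 hold.*

*(i) If $\liminf p_n/p_{2,n}>1$, then $\hat\beta_2$ is uniformly consistent.*

*(ii) If $\limsup p_n/p_{2,n}<1$, then the slope is inestimable.*

**Remark 4.** In the simulations of CNT, $\mathrm{snr}_x$ mattered more than $\mathrm{snr}_y$. At the limit of what any estimator can do, the two ratios enter symmetrically, through $a^2+b^2$.

**Remark 5.** Exact zeros are not essential. Both theorems remain true if "zero" means $|\mu_j|\le t_n$ for a given sequence $t_n=o\{(\log n)^{-1/2}\}$. By (A.2), the test functions $P$ of Lemmas 1 and 3 equal $1+o(1)$ at such values.

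## 3. Numerical Properties

### 3.1. A least favorable example

Let the coefficients of a signal take the values $0,\sqrt3,-\sqrt3$ in proportions $2/3,1/6,1/6$. Two thirds of them vanish, yet their first five moments are standard normal. Hence no cumulant of order three, four or five helps to separate signal from noise.

This distribution is the three-point Gauss–Hermite rule. The five-point rule matches nine moments with a proportion $8/15$ of zeros, and the seven-point rule matches thirteen with $16/35$. The proof of Theorem 1(ii) uses about $\log n/(2\log\log n)$ points. Theorem 2(ii) uses a rescaled and reweighted rule.

### 3.2. The size of the constant

The table evaluates Theorem 2 for signal-to-noise ratios in the range simulated by CNT, at their sample size $n=1024$.

| $a=b$ | 0.5 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| $\Gamma$ | 5.22 | 2.25 | 0.712 | 0.191 | 0.049 |
| $p_{2,n}$ | 0.87 | 0.57 | 0.32 | 0.17 | 0.08 |

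The ratios 1.78 and 2.60 that CNT estimated from their advertising data give $\Gamma=0.58$. These figures evaluate an asymptotic formula and are not finite-sample guarantees.

## 4. Conclusion

Over classes defined by a proportion of vanishing coefficients, the consistency theorem for DLS needs that proportion to tend to one. Under Assumption 1, the slope can still be estimated with a proportion just above $p_{1,n}$ in the Haar basis, or just above $p_{2,n}$ when the errors are normal. No estimator improves either threshold by a constant factor. Our estimators are designed to locate these limits and are not meant for routine computation. We have not treated rates of convergence, or the behavior exactly at the thresholds.

## Appendix. The Proofs of Theorems 1 and 2

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $m$ and may change from line to line.

### A.1. Preliminaries

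Let $Z$ be standard normal, with law $\gamma$ and density $\varphi$, and let $h_j$ be the orthonormal Hermite polynomials for $\gamma$. We use the following classical facts (Szegő (1975); Abramowitz and Stegun (1964, 22.14.17)).

First, $|h_j(u)|\le1.09e^{u^2/4}$. Second, for $|r|<1$,
$$Eh_j(ru+\sqrt{1-r^2}Z)=r^jh_j(u),\tag{A.1}$$
and Mehler's formula holds:
$$K_r(u,v):=\sum_jr^jh_j(u)h_j(v)=\frac1{\sqrt{1-r^2}}\exp\Big\{\frac{2ruv-r^2(u^2+v^2)}{2(1-r^2)}\Big\}.$$
Third, the Gauss rule $G_m$ is a symmetric probability measure on the zeros of $h_m$, which lie in $[-2\sqrt m,2\sqrt m]$. It agrees with $\gamma$ on polynomials of degree less than $2m$, and none of its even moments exceeds that of $\gamma$. We always take $m$ odd, so that
$$w_m:=G_m(\{0\})=\{mh_{m-1}(0)^2\}^{-1}\sim\{\pi/(2m)\}^{1/2}.$$

Let $L_m(u)=h_m(u)/\{uh_m'(0)\}$. This polynomial has degree $m-1$, equals one at zero and vanishes at the other nodes. The equation $h_m''-uh_m'+mh_m=0$ shows that its coefficient of $u^i$ is at most $m^{i/2}/i!$ in modulus. Therefore
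$$\int L_m^2d\gamma=w_m,\qquad |L_m(u)-1|\le e^{\sqrt m|u|}-1.\tag{A.2}$$

Both lower bounds use the same two configurations. For small $\omega>0$ and $k=0,1$, take $\alpha=0$ and
$$\beta_k=1+k\omega,\quad\tau_k^2=\frac{1+2\omega}{\beta_k},\quad\sigma_{\delta,k}^2=1+a^{-2}-\tau_k^2,\quad\sigma_{\varepsilon,k}^2=1+b^{-2}-\beta_k^2\tau_k^2.\tag{A.3}$$
Assumption 1 holds with strict inequalities when $S_\xi=\tau_k$. The covariance matrix of $(\tau_kZ+\delta_1,\ \beta_k\tau_kZ+\varepsilon_1)$ does not depend on $k$.

To prove (2.2) with $c=\omega/2$, it is enough to find a prior on $\xi$ for each $k$ such that:

- $S_\xi\to\tau_k$ in probability;
- Assumption 2 holds with probability tending to one;
- the Hellinger distance between the two marginal laws of the data tends to zero.

### A.2. Proof of Theorem 1(ii)

Let $\psi$ be the density proportional to $\int_{-1}^1\{\sin(x-t)/(x-t)\}^4dt$. It is symmetric and lies between two positive multiples of $(1+|x|)^{-4}$, so it has finite variance. It is entire, and $|\psi(x+z)|\le Ce^{8|z|}\psi(x)$ for real $x$ and complex $z$. Cauchy's inequality on a circle of radius $i$ gives $|\psi^{(i)}|\le C^i\psi$ for $i\ge1$.

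Let every error be $\varsigma V$ plus an independent centered normal variable, where $V\sim\psi$ and $\varsigma>0$ is small and fixed. Choose the normal variances to give (A.3).

Fix $\ell_0$ and cut the sample into blocks of length $d=2^{\ell_0}$. Each block has an orthonormal basis consisting of $d-1$ Haar wavelets and a constant vector. Independently, give each wavelet the coefficient $\tau_kM$ with $M\sim G_m$, and each constant vector a $N(0,\tau_k^2)$ coefficient.

If every $M$ were replaced by a standard normal variable, the $\xi_i$ would be i.i.d. normal and the law of the data would not depend on $k$. We bound the effect of one replacement. The $2d$ observations in its block have the form $Mv+\varsigma\mathbf V+R$, where $v$ is a fixed vector and $M,\mathbf V,R$ are independent. The product density $\Psi$ of $\varsigma\mathbf V$ satisfies $|\partial_v^i\Psi|\le C^i\Psi$. Taylor expansion and the moment properties of $G_m$ give
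$$|E\Psi(z-Mv)-E\Psi(z-Zv)|\le\Psi(z)\sum_{i\ge m}\frac{C^{2i}EZ^{2i}}{(2i)!}\le\Psi(z)\frac{C^m}{m!}.$$
Also $E\Psi(z-Zv)\ge\Psi(z)Ee^{-C|Z|}$. Hence the Hellinger distance between these two densities is at most $C^m/m!$, and adding $R$ cannot increase it.

Now use the triangle inequality within blocks, and subadditivity of the squared distance across blocks. The squared Hellinger distance between the two marginal laws is at most $nC^m/(m!)^2$. This tends to zero if $m\sim\kappa\log n/\log\log n$ with $\kappa>1/2$.

Since $G_m$ has the first four moments of $\gamma$, we have $S_\xi\to\tau_k$ in probability. The proportion of zero coefficients is
$$(1-2^{-\ell_0})w_m\{1+o_p(1)\}=(1-2^{-\ell_0})(2\kappa)^{-1/2}p_{1,n}\{1+o_p(1)\}.$$
For $\ell_0$ large and $\kappa$ close to $1/2$, this exceeds $p_n$ with probability tending to one. ∎

### A.3. Proof of Theorem 1(i)

**Lemma 1.** *Suppose that the characteristic function of a probability measure $G$ is within $\zeta$ of $e^{-t^2/2}$ on $[-T,T]$, where $0<T\le1$. Then, for odd $m\ge9$,*
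$$G(\{0\})\le\frac{w_m}{\cos(3/\sqrt m)}+e^{-6m}+\zeta\Big(\frac{4e^2m}{T^2}\Big)^m.$$

*Proof.* Put $h=T/(2m)$ and $P(x)=L_m(h^{-1}\sin hx)^2$. Then $P\ge0$ and $P(0)=1$, so $G(\{0\})\le\int P\,dG$.

The function $P$ is a trigonometric polynomial with frequencies in $[-T,T]$. The moduli of its coefficients sum to at most
$$\Big\{\sum_{i<m}\frac{(\sqrt m/h)^i}{i!}\Big\}^2\le\big\{(2\sqrt m/T)^me^m\big\}^2.$$
Thus $|\int P\,d(G-\gamma)|\le\zeta(4e^2m/T^2)^m$.

It remains to bound $\int P\,d\gamma$. On $|x|\le6\sqrt m$, substitute $u=h^{-1}\sin hx$. Here $\varphi(x)\le\varphi(u)$ and $du/dx\ge\cos(3/\sqrt m)$, so this range contributes at most $w_m/\cos(3/\sqrt m)$. By (A.2), the remaining range contributes at most $\int_{|x|>6\sqrt m}e^{2\sqrt m|x|}d\gamma\le e^{-6m}$. ∎

**Step 1: $D_1$ is uniformly $O_p(1)$ at the true parameter.** Coefficients within a level are independent. By Hoeffding's inequality, the first term of $D_1$ exceeds one with probability at most $2J(2n+1)^2e^{-(\log n)^2/2}$. The second term has a bounded second moment.

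For the third term, compare the vector with entries $X_jI(|Y_j|>2^k)$ to $\mu$. The triangle inequality gives $|\hat S_k-S_\xi|\le e_k+R_k$, where
$$nR_k^2=\sum_j(X_j-\mu_j)^2I(|Y_j|>2^k)+\sum_{|\mu_j|>2^{k+1}B}\mu_j^2I(|Y_j|\le2^k).$$
Since $X$ and $Y$ are independent, the first sum has mean at most $Cn4^{-k}$. The second sum has at most $n4^{-k}$ terms. Each has mean at most $4B^4$, by Chebyshev's inequality applied to $|Y_j-\beta\mu_j|\ge|\beta\mu_j|/2$. Hence $\sum_k2^{k/2}ER_k\le C$.

Suppose now that $\hat\beta_1$ is not uniformly consistent. Along a subsequence there are then data sets and parameters $\vartheta,\tilde\vartheta$ with
$$D_1(\vartheta)\le C,\qquad D_1(\tilde\vartheta)\le C,\qquad|\beta-\tilde\beta|\ge c.\tag{A.4}$$
Both parameters satisfy Assumption 1, and $\vartheta$ satisfies Assumption 2. We derive a contradiction. Tildes mark quantities that belong to $\tilde\vartheta$.

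**Step 2: all fine levels look normal, with a common variance.** Consider the levels with $2^\ell\le\log n$. Write $\approx$ for equality up to $n^{-1/2}(\log n)^C$, uniformly in these levels and in the stated arguments. Since $F_\ell$ and $\tilde F_\ell$ have Lipschitz constants at most $C2^{\ell/2}$, (A.4) gives $F_\ell\approx\tilde F_\ell$ on $[-1,1]^2$.

Let $\phi_\delta,\phi_\varepsilon$ be the characteristic functions of the errors, and let $g_\ell(t)$ be the average of $\cos(t\mu_j)$ over level $\ell$. The nonzero entries of a Haar wavelet are $\pm2^{-\ell/2}$, in equal numbers. Therefore
$$F_\ell(u,v)=g_\ell(u+\beta v)\,|\phi_\delta(2^{-\ell/2}u)|^{2^\ell}\,|\phi_\varepsilon(2^{-\ell/2}v)|^{2^\ell}.$$
By the second moment bounds, all three factors exceed $1/2$ when $|u|,|v|\le c2^{-\ell/2}$. Put $\Lambda_\delta=\log|\phi_\delta/\tilde\phi_\delta|$ and define $\Lambda_\varepsilon$ likewise. On this square,
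$$\log g_\ell(u+\beta v)-\log\tilde g_\ell(u+\tilde\beta v)+2^\ell\Lambda_\delta(2^{-\ell/2}u)+2^\ell\Lambda_\varepsilon(2^{-\ell/2}v)\approx0.\tag{A.5}$$

Take successive differences of (A.5) with steps $(h,0)$, $(0,h/\beta)$ and $h(-\tilde\beta,1)/(\beta-\tilde\beta)$. These remove the last three terms, and each step increases $u+\beta v$ by $h$. After reducing $c$, we obtain $\Delta_h^3\log g_\ell(t)\approx0$ for $|t|,|h|\le c2^{-\ell/2}$.

By Whitney's (1957) theorem, the uniform distance from a continuous function on an interval to the quadratic polynomials is at most an absolute constant times the supremum of its third differences. Since $\log g_\ell$ is even and vanishes at zero, there is a number $s_\ell$ such that
$$\log g_\ell(t)\approx-s_\ell t^2/2,\qquad|t|\le c2^{-\ell/2}.\tag{A.6}$$
By symmetry, the same holds for $\tilde g_\ell$ with some $\tilde s_\ell$.

Insert these approximations in (A.5), reducing $c$ again. A mixed difference in $u$ and $v$ gives $\beta s_\ell\approx\tilde\beta\tilde s_\ell$. Setting $v=0$ gives
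$$\Lambda_\delta(t)\approx(s_\ell-\tilde s_\ell)t^2/2,\qquad |t|\le c2^{-\ell}.$$
The left side does not depend on $\ell$. Comparing levels $\ell$ and 1 at $t=c2^{-\ell}$ yields $s_\ell-\tilde s_\ell\approx s_1-\tilde s_1$. Because $|1-\beta/\tilde\beta|\ge c$, it follows that
$$s_\ell\approx s_1,\qquad\tilde s_\ell\approx\beta s_1/\tilde\beta.\tag{A.7}$$
By (A.6), we may pass to a subsequence along which $s_1$ has a finite nonnegative limit.

**Step 3: both possible limits lead to a contradiction.**

*Case 1: the limit is positive.* Let $z_\ell$ be the proportion of zeros in level $\ell$. Apply Lemma 1 to the symmetrized empirical distribution of $\mu_j/\sqrt{s_1}$ in that level. By (A.6) and (A.7), we may take $T=c2^{-\ell/2}$ and $\zeta=n^{-1/2}(\log n)^C$. With $m\sim\kappa\log n/\log\log n$,
$$z_\ell\le\{(2\kappa)^{-1/2}+o(1)\}p_{1,n}+n^{-1/2+o(1)}(Cm2^\ell)^m.$$

For fixed $\ell$, the last term is $n^{\kappa-1/2+o(1)}$. Letting $\kappa\uparrow1/2$ gives $\limsup z_\ell/p_{1,n}\le1$. For $\kappa=1/5$, the last term is at most $n^{-1/10+o(1)}$ whenever $2^\ell\le\log n$. So $z_\ell\le Cp_{1,n}$ on all these levels.

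The remaining levels contain at most $2n/\log n$ coefficients. Dominated convergence, with weights $2^{-\ell}$, now gives $\limsup p_n/p_{1,n}\le1$ along the subsequence. This contradicts the hypothesis.

*Case 2: the limit is zero.* For each fixed $\ell$, both $g_\ell$ and $\tilde g_\ell$ tend to one near the origin. Hence both empirical distributions of the coefficients in level $\ell$ converge weakly to the point mass at zero. The levels beyond $\ell$ contain fewer than $n2^{-\ell}$ coefficients, so $e_k\to0$ and $\tilde e_k\to0$ for each fixed $k$.

The third term of $D_1$ gives $\limsup|S_\xi-S_{\tilde\xi}|\le C2^{-k/2}$ for every $k$. The second gives $\beta S_\xi^2-\tilde\beta S_{\tilde\xi}^2\to0$. Thus $\beta-\tilde\beta\to0$, contrary to (A.4). ∎

### A.4. Two lemmas for normal errors

Put $v=(1,\beta)'$ and $\Omega=\mathrm{diag}(\sigma_\delta^2,\sigma_\varepsilon^2)$. For $\tau>0$, let
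$$\Sigma=\Omega+\tau^2vv',\qquad\lambda=\tau^2v'\Omega^{-1}v,\qquad U(z)=\frac{\tau v'\Omega^{-1}z}{\sqrt{\lambda(1+\lambda)}}.$$
Define $\theta>0$ by $\cosh\theta=1+1/\lambda$, and put
$$q=e^{-\theta},\qquad r=\frac{\lambda}{1+\lambda}=\frac{2q}{1+q^2},\qquad s=\tanh\theta=\frac{1-q^2}{1+q^2}.$$

For an observation from $N(\tau xv,\Omega)$, the statistic $U$ is sufficient for $x$ and is distributed as $\sqrt r\,x+\sqrt{1-r}Z$. Let $x\sim G$, let $f$ be the resulting density of the observation, and let $f_G$ be that of $U$. With $\varphi_\Sigma$ the $N(0,\Sigma)$ density, sufficiency gives
$$f(z)/\varphi_\Sigma(z)=(f_G/\varphi)(U(z)).\tag{A.8}$$

Finally, let $\chi(u)=e^{(1-s)u^2/2}$. The map $u\mapsto\sqrt s\,u$ carries the measure $\sqrt s\,\chi\,d\gamma$ to $\gamma$.

**Lemma 2.** *For fixed $\lambda$ there are probability measures $H_m$ such that $H_m(\{0\})\sim\sqrt s\,w_m$ and*
$$\int(f_{H_m}/\varphi-1)^2d\gamma\le Cm^2q^{2m}.$$
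*Each moment of $H_m$ converges to that of $\gamma$.*

*Proof.* Let $\nu$ be the image of $\sqrt s\,\chi\,dG_m$ under $u\mapsto\sqrt s\,u$. Comparing exponents in Mehler's formula gives the identity
$$sK_r(\sqrt s\,u,\sqrt s\,t)\chi(u)\chi(t)=(1-q^2)K_q(u,t)^2.$$
Since $f_\nu/\varphi=\int K_{\sqrt r}(x,\cdot)\,d\nu(x)$, it follows that
$$\int(f_\nu/\varphi-1)^2d\gamma=\iint K_r\,d(\nu-\gamma)^{\otimes2}=(1-q^2)\sum_{i,j}q^{i+j}\Big\{\int h_ih_j\,d(G_m-\gamma)\Big\}^2.$$
The terms with $i+j<2m$ vanish. For the others, the bounds on the nodes and even moments of $G_m$ give
$$\int|h_ih_j|\,dG_m\le C\int e^{u^2/2}dG_m\le Ce^2\int e^{(1-1/m)u^2/2}d\gamma=Ce^2\sqrt m.$$
So the sum is at most $Cm^2q^{2m}$. In particular, $\nu(\mathbb R)=1+O(mq^m)$, and $H_m=\nu/\nu(\mathbb R)$ has the first two properties. By (A.1), $\int h_j\,dH_m\to0$ for each $j\ge1$, which gives the third. ∎

**Lemma 3.** *Let $P(x)=L_m(x/\sqrt s)^2/\chi(x/\sqrt s)$. There is a function $Q$ such that*
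$$EQ(\sqrt r\,x+\sqrt{1-r}Z)=P(x),\qquad\int Q\,d\gamma=\sqrt s\,w_m,$$
*and, for every $t\in(0,1)$,*
$$|Q(w)|\le C(qt)^{-m}\exp\Big\{\frac{(t-q)w^2}{2(1+t)(1-q)}\Big\}.\tag{A.9}$$
*Here $C$ is bounded for $q$ and $t$ in compact subsets of $(0,1)$.*

*Proof.* Write $L_m=\sum_{j<m}c_jh_j$, where $\sum c_j^2=w_m\le1$. Put $L^*=\sum c_jq^{-j/2}h_j$. By the Cauchy–Schwarz inequality,
$$L^*(x)^2\le(qt)^{-m}K_t(x,x)\le C(qt)^{-m}e^{tx^2/(1+t)}.$$
Let $V\sim N(0,(1-q)/2)$ and $A(y)=E\{L^*(y+V)L^*(y-V)\}$. Then
$$|A(y)|\le C(qt)^{-m}e^{ty^2/(1+t)}.$$

By (A.1), $L_m(u)=EL^*(\sqrt q\,u+\sqrt{1-q}Z)$. Multiply two independent copies of this representation, and change variables to the half-sum and half-difference of the two normal terms. This gives
$$L_m(u)^2=EA(\sqrt q\,u+V).$$
Put $c_q=[(1+q)/\{2(1-q)\}]^{1/2}$. Comparison of coefficients verifies that
$$\frac{(c_qw-\sqrt q\,u)^2}{1-q}+\frac{(1-s)u^2}2=\frac{(w-\sqrt{rs}\,u)^2}{2(1-r)}+\frac{qw^2}{2(1-q)}.$$
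Substituting $y=c_qw$ in the integral for $L_m(u)^2/\chi(u)$ therefore gives the first assertion, with
$$Q(w)=c_q\Big\{\frac{2(1-r)}{1-q}\Big\}^{1/2}A(c_qw)\exp\Big\{-\frac{qw^2}{2(1-q)}\Big\}.$$
The bound on $A$ yields (A.9). Lastly, $\int Q\,d\gamma=\int P\,d\gamma=\sqrt s\int L_m^2d\gamma=\sqrt s\,w_m$. ∎

### A.5. Proof of Theorem 2(ii)

Use (A.3) with normal errors. Let $\theta_k$ be the value of $\theta$ for configuration $k$, with $\tau=\tau_k$. Draw the $\mu_j/\tau_k$ independently from the corresponding $H_m$, where $m\sim\kappa\log n/\theta_k$ and $\kappa>1/2$. Give the normalized constant vector an independent $N(0,\tau_k^2)$ coefficient.

The matrix $\Sigma$ is the same for both $k$. By (A.8) and Lemma 2, both marginal laws are within squared Hellinger distance $n^{1-2\kappa+o(1)}\to0$ of the same normal law. Lemma 2 also gives $S_\xi\to\tau_k$ in probability.

The proportion of zeros is
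$$\Big(\frac{\pi\theta_k\tanh\theta_k}{2\kappa\log n}\Big)^{1/2}\{1+o_p(1)\}.$$
As $\omega\to0$ we have $\theta_k\to\theta_*$. For a small fixed $\omega$ and $\kappa$ close to $1/2$, Assumption 2 therefore holds with probability tending to one. ∎

### A.6. Proof of Theorem 2(i)

**Step 1: $ED_2\le n^{-1+o(1)}$ at the true parameter, uniformly.** Assumption 1 gives $E\|\hat\Sigma-\Sigma\|^2\le C/n$.

Write $f=f_\vartheta$. The kernel $\mathcal K$ is bounded by $k^2/2$ and reproduces polynomials of degree less than $k$. The $k$th derivative of either error density is bounded by $B^{k+1}\sqrt{k!}$. By Taylor's formula in each coordinate, $\sup|E\hat f-f|=O(n^{-2})$.

For $h\in[-1,1]^2$ we have
$$f(z+h)\le e^{C\sqrt{\log n}}f(z)+1/n.$$
To see this, treat separately the normal components centered within a large multiple of $\sqrt{\log n}$ of $z$ and those centered farther away. Since $\operatorname{var}\hat f(z)\le k^8N^{-1}\sup_hf(z+h)$, we obtain
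$$E\{\hat f(z)-f(z)\}^2\le n^{-1+o(1)}\{f(z)+1/n\}.$$
Now bound $(\hat f_+^{1/2}-f^{1/2})^2$ by $(\hat f-f)^2/f$ where $f\ge1/n$, and by $|\hat f-f|$ elsewhere. Integration over the disc proves the claim.

Suppose that $\hat\beta_2$ is not uniformly consistent. By Markov's inequality, there are, along a subsequence, parameters $\vartheta,\tilde\vartheta$ with $|\beta-\tilde\beta|\ge c$ and
$$\|\Sigma-\tilde\Sigma\|^2+\int_{|z|\le\log^2n}(f^{1/2}-\tilde f^{1/2})^2dz\le n^{-1+o(1)}.\tag{A.10}$$
Both satisfy Assumptions 1 and 3, and $\vartheta$ satisfies Assumption 2.

Use the notation of Section A.4, with $\tau^2=\sum\mu_j^2/N$ and $G$ the empirical distribution of the $\mu_j/\tau$. Then $a^2+b^2\le\lambda\le C$. We may therefore assume that $\theta\to\theta_\infty\in(0,\theta_*]$.

**Step 2: $f_G$ is nearly normal.** Put $R=\log n$ and $\rho=(f_G/\varphi)^{1/2}I_{[-R,R]}$, and define $\tilde\rho$ likewise. In this step expectations are under $N(0,\Sigma)$.

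The form $U$ is proportional to $v'\Sigma^{-1}z$, and $\tilde U$ to $\tilde v'\tilde\Sigma^{-1}z$. Hence $|\operatorname{corr}(U,\tilde U)|\le1-c$, while $\operatorname{var}U=1$ and $\operatorname{var}\tilde U\to1$. The parallelogram $\mathcal E=\{|U|\le R,\ |\tilde U|\le R\}$ thus lies in $\{|z|\le C\log n\}$. On it, $|\varphi_{\tilde\Sigma}/\varphi_\Sigma-1|\le n^{-1/2+o(1)}$. By (A.8) and (A.10),
$$E[\{\rho(U)-\tilde\rho(\tilde U)\}^2I_{\mathcal E}]\le n^{-1+o(1)},\qquad E[\{\rho(U)^2+\tilde\rho(\tilde U)^2\}I_{\mathcal E}]\le3.$$

Given any value in $[-R,R]$ of one of $U,\tilde U$, the other leaves that interval with probability at most $Ce^{-cR^2}$. The complement of $\mathcal E$ therefore contributes only $O(n^{-2})$, and the first bound holds without $I_{\mathcal E}$.

Expansion in Hermite polynomials and (A.1) give
$$\operatorname{var}E\{\rho(U)\mid\tilde U\}\le\operatorname{corr}^2(U,\tilde U)\operatorname{var}\rho(U).$$
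Since conditional expectation is the best predictor in mean square, we conclude that
$$c\operatorname{var}\rho(U)\le E\{\rho(U)-\tilde\rho(\tilde U)\}^2\le n^{-1+o(1)}.\tag{A.11}$$

**Step 3: $G$ has too few zeros.** Apply Lemma 3 with $m\sim\kappa\log n/\theta_\infty$ and $\kappa<1/2$. In (A.9), take in turn $t=q$, $t$ arbitrarily close to one, and $t=q^2$. The coefficient of $w^2$ is less than $1/4$ for every $t<1$, so these choices give
$$\|Q\|_\infty\le n^{2\kappa+o(1)},\qquad\|Q\|_{L^2(\gamma)}\le n^{\kappa+o(1)},\qquad\sup_{|w|>R}|Q(w)|\le1/n.$$

Write $\rho=\bar\rho+\Delta$, where $\bar\rho=\int\rho\,d\gamma\in[0,1]$. Then
$$p_n\le\int P\,dG=\int Qf_G\le\int Q\rho^2d\gamma+\frac1n\le\sqrt s\,w_m+2\|Q\|_{L^2(\gamma)}\|\Delta\|_{L^2(\gamma)}+\|Q\|_\infty\|\Delta\|_{L^2(\gamma)}^2+\frac1n.$$
By (A.11), the last three terms are $O(n^{-c})$. Letting $\kappa\uparrow1/2$ gives, along the subsequence,
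$$\limsup p_n^2\log n\le\pi\theta_\infty\tanh\theta_\infty\le\Gamma.$$
This contradicts the hypothesis of part (i). ∎
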